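# Incentive Alignment by Gatekeeping Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms often credit experimenters with the measured lift of the features they launch. This practice rewards noise, and the known remedies change how credit is computed. We ask whether a platform can leave the credit untouched and align incentives through its launch rule alone. It can. A *traffic lottery*, which launches each feature with probability proportional to the traffic spent on it, aligns incentives exactly for every adaptive testing strategy. If the experimenter may stop at any time, no other kind of rule does so. For priors with nonnegative means, the lottery secures a fraction of the centralized optimum that tends to 0.5343 as tests grow, and this constant is optimal among such rules. We also determine the sample size of significance tests that have no winner's curse. It grows like $1/\alpha$ rather than $\log(1/\alpha)$, and we identify the leading constant for small effects.

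## 1 Introduction

An experimentation program has two rules: one decides which features launch, and the other decides how much credit each launch earns. Under common practice, a feature launches when its estimated effect is significant, and its author is credited with that estimate. Soumalias, Mudd and Zaidi [1] show that this combination can destroy all platform value at any fixed significance level. They conclude that statistical gatekeeping cannot repair the conflict, and they propose two new reward rules, sample splitting and shrinkage.

However, the reward may be the harder rule to change. An experimentation team can decide what ships. It has less control over which number appears in a promotion case. It is therefore natural to ask whether *any* launch rule makes the face-value estimate a correct reward while still separating good features from bad ones.

The last requirement matters. Launching everything that is tested removes selection bias, and this suffices if experimenters already know their true effects. We consider experimenters who need the data to decide. For them, a useful rule exists once sample sizes may respond to the data:

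- **Traffic Lottery:** Launching with probability proportional to the traffic used makes the plain sample mean unbiased conditional on launch. The experimenter selects features by abandoning the unpromising ones. We prove that lotteries are the only aligned rules when she is free to stop.
- **Platform Value:** For priors with nonnegative means, the lottery asymptotically retains 53.43% of the value of the best fixed allocation with Bayes-optimal launches. The platform needs no knowledge of the priors, and no aligned rule with free stopping guarantees more.
- **Tests Without a Winner's Curse:** Any false-positive rate and power can be achieved while keeping the launched estimate exactly unbiased. We give a finite-sample lower bound on the traffic required, and a test that matches it for small effects and small false-positive rates.

Gatekeeping can therefore align incentives, and its cost can be computed. That cost is substantial, which gives a quantitative reason to change the reward where this is possible.

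## 2 Related Work

Recent work on experimenter incentives redesigns payments. Assuming known effects, [1] obtains exact alignment from a holdout and a 0.1772 value guarantee from a flat charge. Kessler [2] allows uncertain effects and obtains alignment by paying a posterior mean, which requires a correctly calibrated prior. Liu et al. [3] combine launch bonuses with shares of long-run value. Bates et al. [4] and Chugg et al. [5] characterize the payments that deter null agents, the latter under optional stopping. Chen et al. [6] construct nearly unbiased estimators of the value of threshold decisions. We keep the face-value reward, and we compare against the centralized allocation problem of Azevedo et al. [7].

Our starting point is the theory of bias in sequential experiments. Theorem 1 is a conditional form of a classical bias formula (see [8]). Shin, Ramdas and Rinaldo [9, 10] show that the sign of the conditional bias follows from the monotonicity of the same ratio that appears there. Theorem 2 applies Wald's identity, and its underlying idea has several precedents. Size-proportional selection makes ratio estimators unbiased in surveys [11]. Weighting by sample size cancels early-stopping bias in meta-analysis [12, 13]. Recommending a bandit arm in proportion to its number of pulls is a standard way to bound simple regret [14].

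Our main contributions are the converse (Theorem 3) and the sharp costs of exact alignment (Theorems 4–6), which to our knowledge are new. The Brownian stopping problem behind the constant 0.5343 is classical [15, 16]. The new step is to show that its solution is the worst case over all priors with nonnegative means. We use standard tools of sequential analysis as presented in [17].

## 3 Formal Model

There are $N$ interventions and a budget of $B$ units. Each unit assigned to intervention $i$ yields an independent $\mathcal N(\mu_i,\sigma_i^2)$ outcome. Units are assigned one at a time, and a *history* $h$ lists the assignments and outcomes so far. Write $b_i$ for the number of units given to $i$ and $S_i$ for the sum of their outcomes. Let $\hat\mu_i=S_i/b_i$, with $\hat\mu_i=0$ if $b_i=0$.

If $L_i\in\{0,1\}$ indicates a launch, the experimenter and the platform receive the incumbent rewards of [1]:
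$$R_E=\sum_{i=1}^N\hat\mu_iL_i,\qquad R_P=\sum_{i=1}^N\mu_iL_i .$$

**Gates.** A *gate* specifies two things, measurably, at each history $h$:

- the interventions that may receive the next unit, subject to the budget;
- the launch probabilities $\ell_i(h)\in[0,1]$ that apply if testing ends at $h$, with $\ell_i(h)=0$ when $b_i=0$.

A *strategy* of the experimenter chooses at each history, possibly at random, either to stop or to assign a permitted unit. A gate is *aligned* if $\mathbb E_\mu[R_E]=\mathbb E_\mu[R_P]$ for every $\mu\in\mathbb R^N$ and every strategy. The platform may offer several gates, from which the experimenter picks one in advance.

**Tests.** The platform might instead dictate when testing stops. A *test* of one intervention, with cap $T$, is a stopping time $1\le\tau\le T$ and a launch decision $L$ made at time $\tau$, both possibly randomized. Its launch probability is $p(\mu)=\Pr_\mu[L=1]$. The test is *curse-free* if
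$$\mathbb E_\mu[\hat\mu L]=\mu\,p(\mu)\quad\text{for all }\mu\in\mathbb R,$$
where $\hat\mu$ is the mean of all $\tau$ outcomes.

**The Centralized Benchmark.** The effects are drawn independently from priors with finite means. The experimenter knows these priors and is risk neutral. A planner who also knows them obtains
$$V_i(b)=\sup_{\theta\in\mathbb R}\ \mathbb E\big[\mu_i\mathbf 1\{\hat\mu_i>\theta\}\big]$$
from a fixed sample of $b\ge1$ units, and $V_i(0)=0$. Thresholds are optimal here because the posterior mean is nondecreasing in $\hat\mu_i$. Let $\mathrm{OPT}_m$ be the maximum of $\sum_iV_i(b_i)$ over allocations with $\sum_ib_i\le B$ in which every tested intervention receives at least $m$ units.

We write $x^\pm=\max(\pm x,0)$, and $\phi,\Phi$ for the standard normal density and distribution function.

## 4 Theoretical Results

### 4.1 Fixed-Sample Gatekeeping Cannot Align Incentives

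We begin with the condition that a curse-free test must meet.

**Theorem 1.** *A test is curse-free if and only if $\mathbb E_\mu[L/\tau]$ does not depend on $\mu$. In particular, a curse-free test with a fixed sample size has a constant launch probability.*

The proof is in Appendix A.1. To launch good features more often than bad ones, a curse-free test must launch them on larger samples.

### 4.2 The Traffic-Lottery Mechanism

**Traffic-Lottery Mechanism.** Before testing, the experimenter registers a cap $T_i\in\{1,\dots,B\}$ for each intervention. She then spends the budget as she likes, subject to $b_i\le T_i$, and sees all outcomes as they arrive. When she stops, intervention $i$ is launched with probability $b_i/T_i$.

A feature that runs to its cap always launches. A feature abandoned early launches with small probability, in which case its measured effect counts even if it is negative. The platform must commit to these launches.

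**Theorem 2 (Alignment).** *Under the traffic lottery, every strategy satisfies $\mathbb E_\mu[\hat\mu_iL_i]=\mu_i\Pr_\mu[L_i=1]$ for every $i$ and $\mu$. This remains true for arbitrary outcome distributions with finite means.*

The proof is in Appendix A.2. A general gate has far more freedom than a lottery: it may use the outcomes, their order, and the results of all other experiments. Alignment rules out almost all of it.

**Theorem 3 (Uniqueness).** *A gate is aligned if and only if, almost surely under every strategy,*
$$\ell_i=\kappa_i\,b_i\quad\text{for all }i,$$
*where the rate $\kappa_i$ is a function of the history preceding the first outcome of $i$.*

The proof is in Appendix A.3. Thus the outcomes of a feature can affect its launch probability only through its sample size.

### 4.3 The Value of the Lottery

Let $V^{\rm lot}$ be the platform's expected reward when the experimenter chooses her caps and strategy optimally. For a random walk $(S_t)$ with standard normal steps, define
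$$v_b=\max_{1\le\tau\le b}\mathbb E[\tau S_\tau],\qquad \rho_b=\frac{\sqrt{2\pi}\,v_b}{b^{3/2}},$$
where the maximum is over stopping times. Let $z_0\approx0.6388$ be the unique root in $(0,1)$ of $z^3\Phi(z)=(1-z^2)\phi(z)$, and put
$$\rho^*=\frac{2z_0^3}{3\phi(z_0)}\approx0.5343 .$$

**Theorem 4 (Platform-Value Guarantee).** *For all $b\ge1$, we have $\rho^*-1.61/b\le\rho_b\le\rho^*$. Moreover:*

*(a) For all priors and every allocation with $\sum_ib_i\le B$,*
$$V^{\rm lot}\ \ge\sum_{i:b_i>0}\Big[\rho_{b_i}V_i(b_i)-(1-\rho_{b_i})\big(\mathbb E[\mu_i]\big)^-\Big].$$
*In particular, if all prior means are nonnegative, then $V^{\rm lot}\ge(\rho^*-1.61/m)\,\mathrm{OPT}_m$.*

*(b) For all $B\ge m\ge1$ and $\rho>\rho^*$, there is an instance with one intervention and a mean-zero prior in which every aligned gate yields less than $\rho\,\mathrm{OPT}_m$ under every strategy.*

*(c) For all priors and every allocation with $\sum_ib_i\le B$,*
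$$V^{\rm lot}\ \ge\sum_{i:b_i>0}\Big[\mathbb E[\mu_i^+]-\frac{\sigma_i}{\sqrt{2e\,b_i}}-\frac{\sigma_i+\mathbb E[\mu_i^-]}{b_i}\Big].$$

The proof is in Appendix A.4. Its main step shows that, for any threshold test, the experimenter has a stopping rule whose launch probability is $\rho_b$ times that of the test plus a nondecreasing remainder.

Since $V_i(b)\le\mathbb E[\mu_i^+]$, part (c) shows that the loss per intervention vanishes as its sample grows, even when the prior mean is negative. We show below that no multiplicative guarantee is possible for such priors.

### 4.4 Significance Tests Without a Winner's Curse

A platform that distrusts the experimenter's priors may want conventional error guarantees. The next bound applies to every curse-free test, including those in which the platform controls stopping.

**Theorem 5 (Traffic Lower Bound).** *Consider a curse-free test with cap $T$ and $p\not\equiv0$. For $\mu_0\ne\mu_1$, let $r=p(\mu_1)/p(\mu_0)$ and $\delta=(\mu_1-\mu_0)/\sigma$. Then*
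$$T\ \ge\ \frac{2}{\delta^2}\,(r-1-\log r).$$
*If $r\ge1$, then also $\mathbb E_{\mu_1}[\tau\mid L=1]\ge\frac{2}{\delta^2}(\sqrt r-1)^2$.*

The proof is in Appendix A.5. As one consequence, $p(1)/p(-1)$ is bounded over all curse-free tests with a given cap. Under a prior on $\{-1,1\}$ with enough weight on $-1$, none of these tests has positive value, although a sufficiently high threshold does. The restriction on prior means in Theorem 4(a) therefore cannot be dropped.

Fix $\delta>0$ and $\beta\in(0,1)$. Call a test *valid* if $p(\mu)\le\alpha$ for all $\mu\le0$ and $p(\mu)\ge1-\beta$ for all $\mu\ge\delta\sigma$. Here $\alpha$ is one-sided, so it corresponds to $\alpha/2$ in [1]. Let $T^*(\alpha)$ be the smallest cap of a valid curse-free test.

**Theorem 6 (Optimal Sample Size).**

*(a) Let $n_0=2\log(1/\beta)/\delta^2+2/\delta+1$ and $T\ge n_0/\alpha$. Stop at $T$, or as soon as the running sum satisfies*
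$$S_t/\sigma\le t\delta/2-\log(1/\beta)/\delta,$$
*and launch with probability $\tau/T$. This test is valid and curse-free, and $\mathbb E_\mu[\tau]\le n_0$ for all $\mu\le0$.*

*(b) The optimal cap satisfies*
$$\frac{2(1-\beta)}{\delta^2}\ \le\ \liminf_{\alpha\to0}\alpha T^*(\alpha)\ \le\ \limsup_{\alpha\to0}\alpha T^*(\alpha)\ \le\ e^{\delta}\,\frac{2(1-\beta)}{\delta^2}.$$

The proof is in Appendix A.6. The parameter $\delta$ measures the effect against the noise of a single unit, so $e^\delta$ is close to one in online experiments.

The test in (a) remains aligned and keeps its false-positive guarantee if the experimenter stops earlier. The test behind (b) improves the leading factor from $\log(1/\beta)$ to $1-\beta$, but it requires the platform to control stopping.

## 5 Numerical Evaluation

We evaluate the formulas above at conventional parameters. No simulation is involved.

With the minimum experiment size of 500 units used in [1] imposed on the benchmark, Theorem 4(a) guarantees 53.1% of the centralized optimum for priors with nonnegative means. Continuous monitoring is not essential. Treating each half of a sample as one unit shows that a single interim look already secures $\rho_2=2^{-3/2}\approx35.4\%$.

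Table 1 compares tests with a false-positive rate of 2.5% and power 80%.

| Test | Cap | Mean traffic at $\mu=0$ | Bias given launch at $\mu=0$ | Bias given launch at $\mu=\delta\sigma$ |
|---|---|---|---|---|
| Fixed-sample test | $7.85$ | $7.85$ | $0.83$ | $0.12$ |
| Lottery of Theorem 6(a) | $129$ | $\le3.22$ | $0$ | $0$ |
| Any valid curse-free test | $\ge55$ | – | $0$ | $0$ |

*Table 1: Values as $\delta\to0$. Traffic is in multiples of $1/\delta^2$, and bias is in multiples of $\delta\sigma$.*

Removing the winner's curse through the launch rule thus requires at least seven times the usual cap. Under the lottery, this cost falls mainly on winners. If at most 3% of candidates have positive effects, its average traffic is below that of the fixed-sample test.

## 6 Conclusion

Face-value rewards can be aligned with platform value by the launch rule alone. When experimenters control stopping, the rule must be a traffic lottery, and it retains a sharp constant fraction of the centralized optimum for priors with nonnegative means. Strict false-positive control is also possible, but it requires a cap of order $1/\alpha$.

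These limits concern exact alignment. We have not determined how much cheaper approximate alignment can be, or how far the constant 0.5343 rises when the platform controls stopping.

## A Supplementary Material

For a single intervention we rescale so that $\sigma=1$ and write $S_t=X_1+\dots+X_t$. We regard all outcomes as drawn in advance, whether or not they are observed. The letter $Z$ denotes a standard normal variable. We use three standard facts.

**Change of measure.** At a bounded stopping time $\tau$, the likelihood ratio of $\mu$ to $0$ is $e^{\mu S_\tau-\mu^2\tau/2}$. Hence, for bounded $Y$ determined at time $\tau$,
$$\frac{d}{d\mu}\mathbb E_\mu[Y]=\mathbb E_\mu[Y(S_\tau-\mu\tau)].\tag{1}$$

**Completeness.** If $k$ is bounded and $\mathbb E_\mu[k(X_1)]=0$ for all $\mu$, then $k=0$ almost everywhere.

**Overshoot.** If $Y\sim\mathcal N(d,1)$ with $d\ge0$, then
$$\mathbb E[Y-y\mid Y\ge y]\le d+1\quad\text{for all }y\ge0.\tag{2}$$
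Indeed, the left side decreases in $y$ by log-concavity, and it equals $d+\phi(d)/\Phi(d)$ at $y=0$.

### A.1 Proof of Theorem 1

Taking $Y=L/\tau$ in (1) gives
$$\frac{d}{d\mu}\mathbb E_\mu[L/\tau]=\mathbb E_\mu[(\hat\mu-\mu)L].$$
This proves the equivalence. If $\tau\equiv b$, then $\mathbb E_\mu[L/\tau]=p(\mu)/b$. ∎

### A.2 Proof of Theorem 2

Under any strategy, $S_i-\mu_ib_i$ is a mean-zero martingale in the total number of units assigned. This uses only that the outcomes are independent with mean $\mu_i$. Testing ends after at most $B$ units, so optional stopping gives
$$\mathbb E_\mu[(\hat\mu_i-\mu_i)L_i]=\mathbb E_\mu\Big[(\hat\mu_i-\mu_i)\frac{b_i}{T_i}\Big]=\frac{\mathbb E_\mu[S_i-\mu_ib_i]}{T_i}=0.\qquad∎$$

### A.3 Proof of Theorem 3

Suppose that $\ell_i=\kappa_ib_i$ as stated. Then $\kappa_i\in[0,1]$, and it is known before any outcome of $i$. Hence $\kappa_i(S_i-\mu_ib_i)$ is a martingale, and the previous proof applies.

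Conversely, suppose that the gate is aligned, and put
$$D_\mu(h)=\sum_i(\hat\mu_i(h)-\mu_i)\,\ell_i(h).$$
Every strategy gives $D_\mu$ expectation zero at its final history.

Fix a sequence of $t<B$ assignments and an intervention $j$. Let $E\subseteq\mathbb R^t$ be any Borel set of outcome vectors for which this sequence, followed by $j$, is permitted. Compare two strategies. The first follows the sequence for as long as it is permitted and then stops. The second does the same, except that on $E$ it assigns one further unit to $j$.

Both strategies give expectation zero, and $E$ is arbitrary. Hence, for each $\mu$ and almost every such history $h$,
$$\mathbb E_{\mu_j}\big[D_\mu(h,j,X)\big]=D_\mu(h),\qquad X\sim\mathcal N(\mu_j,\sigma_j^2).\tag{3}$$
Both sides are continuous in $\mu$. After discarding the null sets for rational $\mu$, we may therefore fix $h$ and use (3) for all $\mu$.

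*Other interventions.* For $i\ne j$, the difference of the two sides of (3) is affine in $\mu_i$, with slope $\ell_i(h)-\mathbb E_{\mu_j}[\ell_i(h,j,X)]$. This slope vanishes for every $\mu_j$. By completeness, $\ell_i(h,j,x)=\ell_i(h)$ for almost every $x$. The terms with $i\ne j$ therefore cancel in (3).

*The sampled intervention.* Let $b=b_j(h)$ and $s=S_j(h)$. Let $\kappa=\ell_j(h)/b$ if $b\ge1$, and $\kappa=0$ otherwise. Define
$$k(x)=\frac{\ell_j(h,j,x)}{b+1}-\kappa,\qquad K(\mu_j)=\mathbb E_{\mu_j}[k(X)].$$
What remains of (3) is $\mathbb E_{\mu_j}[(s+X-(b+1)\mu_j)\,k(X)]=0$, that is,
$$\sigma_j^2K'(\mu_j)=(b\mu_j-s)K(\mu_j).$$

If $b=0$, then $s=0$ and $K$ is constant. By completeness, $\ell_j(h,j,x)$ equals a constant for almost every $x$. This constant is the rate $\kappa_j$.

If $b\ge1$, then $K(\mu_j)=C\exp\{(b\mu_j^2/2-s\mu_j)/\sigma_j^2\}$. Since $K$ is bounded, $C=0$. By completeness, $\ell_j(h,j,x)/(b+1)=\ell_j(h)/b$ for almost every $x$.

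There are finitely many assignment sequences. So, almost surely, each ratio $\ell_i/b_i$ is fixed before the first outcome of $i$ and never changes afterwards. ∎

### A.4 Proof of Theorem 4

The first lemma bounds $\rho_b$. It includes a verification of the classical solution of [15, 16].

**Lemma 1.** *For all $b\ge1$, $\rho^*-1.61/b\le\rho_b\le\rho^*$.*

*Proof.* Let $W$ be a standard Brownian motion. For every stopping time $\zeta\le1$, integration by parts gives $\mathbb E[\zeta W_\zeta]=\mathbb E\int_0^\zeta W_t\,dt$. We first show that the maximum of this quantity is $\rho^*/\sqrt{2\pi}$.

Let $H(y)=\mathbb E[((Z-y)^+)^3]$. Then
$$H(-z)=(z^3+3z)\Phi(z)+(z^2+2)\phi(z),\qquad H'(-z)=-3\big[(1+z^2)\Phi(z)+z\phi(z)\big].$$
The equation for $z_0$ gives $H(-z_0)=3\phi(z_0)/z_0^2$ and $H'(-z_0)=-3\phi(z_0)/z_0^3$. Define
$$w(y)=\begin{cases}y+\tfrac12\rho^*H(y),&y\ge-z_0,\\0,&y<-z_0.\end{cases}$$
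Then $w(-z_0)=w'(-z_0)=0$. Since $H$ is convex and decreasing, $w$ is convex and continuously differentiable, with $w\ge0$ and $0\le w'\le1$.

Put $u(t,x)=(1-t)^{3/2}w(x/\sqrt{1-t})$, which extends continuously by $u(1,\cdot)=0$. Above the curve $x=-z_0\sqrt{1-t}$,
$$u(t,x)=x(1-t)+\tfrac12\rho^*\,\mathbb E\big[((\sqrt{1-t}\,Z-x)^+)^3\big],$$
so $u_t+\frac12u_{xx}+x=0$ there. Below the curve, $u_t+\frac12u_{xx}+x=x<0$.

For $t<1$, the function $u$ is $C^1$, with $u_x$ bounded and locally Lipschitz, so Itô's formula applies. It shows that $u(t,W_t)+\int_0^tW_s\,ds$ is a supermartingale. It is a martingale up to
$$\zeta^*=\inf\{t:W_t\le-z_0\sqrt{1-t}\}\wedge1.$$
Since $u\ge0$ and $u(\zeta^*,W_{\zeta^*})=0$, the time $\zeta^*$ is optimal. The maximum is $u(0,0)=\frac12\rho^*H(0)=\rho^*/\sqrt{2\pi}$.

Now embed the walk as $S_t=\sqrt b\,W_{t/b}$. This gives $\rho_b\le\rho^*$.

For the lower bound, round $\zeta^*$ up to $\bar\zeta=\lceil b\zeta^*\rceil/b$. Then $b\bar\zeta\in\{1,\dots,b\}$ is a stopping time of the walk, randomized by the independent Brownian bridges between grid points. Independent randomization does not increase $v_b$. Finally,
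$$\mathbb E\int_{\zeta^*}^{\bar\zeta}W_t\,dt=\mathbb E\big[(\bar\zeta-\zeta^*)W_{\zeta^*}\big]\ge-\frac{z_0}{b},$$
and $\sqrt{2\pi}\,z_0<1.61$. ∎

The second lemma turns optimality at $\mu=0$ into a comparison at every $\mu$.

**Lemma 2.** *There is a stopping time $1\le\tau\le b$ such that, for all $\mu$,*
$$\frac{\mathbb E_\mu[\tau]}{b}=\rho_b\,\Phi(\sqrt b\,\mu)+\Gamma(\mu),$$
*where $\Gamma$ is nondecreasing and $0\le\Gamma\le1-\rho_b$.*

*Proof.* We have $\mathbb E_0[\tau S_\tau]=\mathbb E_0\sum_{t<\tau}S_t$. Define
$$J_b=0,\qquad C_t(s)=s+\mathbb E[J_{t+1}(s+Z)],\qquad J_t=C_t^+ .$$
By backward induction, $v_b$ is attained by the rule $\tau$ that stops at the first $t\in\{1,\dots,b-1\}$ with $C_t(S_t)\le0$, and at $b$ if there is none. Each $C_t$ is increasing. So adding a positive constant to all outcomes cannot decrease $\tau$.

Let $g(\mu)=\mathbb E_\mu[\tau]/b$. Under $\Pr_\mu$, the process $S_t-\mu t$ is a standard walk for which $\tau$ is a stopping time. By (1),
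$$g'(\mu)=\frac{\mathbb E_\mu[\tau(S_\tau-\mu\tau)]}{b}\le\frac{v_b}{b}=g'(0).$$
Hence $g''(0)=0$.

The residuals $X_t-S_b/b$ are independent of $S_b$, and their law does not depend on $\mu$. Therefore $F(x)=\mathbb E[\tau/b\mid S_b/b=x]$ does not depend on $\mu$. It takes values in $[0,1]$, and it is nondecreasing by the monotonicity of $\tau$. We can thus write
$$g(\mu)=F(-\infty)+\int\Phi\big(\sqrt b\,(\mu-x)\big)\,dF(x),$$
which gives
$$e^{b\mu^2/2}g'(\mu)=\sqrt b\int\phi(\sqrt b\,x)\,e^{b\mu x}\,dF(x).$$

The right side is convex in $\mu$, and its derivative at zero is $g''(0)=0$. It is therefore minimized at zero, so
$$g'(\mu)\ge g'(0)\,e^{-b\mu^2/2}=\rho_b\sqrt b\,\phi(\sqrt b\,\mu).$$
Thus $\Gamma(\mu)=g(\mu)-\rho_b\Phi(\sqrt b\,\mu)$ is nondecreasing. Since $0\le g\le1$, its limits satisfy $\Gamma(-\infty)\ge0$ and $\Gamma(\infty)\le1-\rho_b$. ∎

By Theorem 2, the experimenter's optimal choice maximizes platform value under the lottery. For (a) and (c), it therefore suffices to exhibit one strategy. We take $T_i=b_i$ for each tested intervention, so the budget is respected on every path. We analyze each intervention separately, with $\sigma=1$.

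*Part (a).* Fix a threshold $\theta$, and apply the rule of Lemma 2 to the outcomes $X_t-\theta$. The lottery then launches with probability
$$\rho_b\,\Phi\big(\sqrt b\,(\mu-\theta)\big)+\Gamma(\mu-\theta).$$
The first term is $\rho_b$ times the launch probability of the fixed-sample test with threshold $\theta$. For the second term, monotonicity gives $\mu\,\Gamma(\mu-\theta)\ge\mu\,\Gamma(-\theta)$ for every $\mu$. Hence
$$\mathbb E[\mu\,\Gamma(\mu-\theta)]\ge\Gamma(-\theta)\,\mathbb E[\mu]\ge-(1-\rho_b)\big(\mathbb E[\mu]\big)^-.$$
Taking the supremum over $\theta$ and summing over interventions proves the first claim. The second follows from Lemma 1 and $V_i\ge0$.

*Part (b).* Let $\mu=\pm\varepsilon$ with equal probabilities. By Theorem 3, an aligned gate launches with probability $\kappa\tau$ for some constant $\kappa$, where $\tau$ is the number of units used. We may assume $\kappa>0$. Then $\tau\le n:=\min(B,\lfloor1/\kappa\rfloor)$ almost surely. By (1) and Lemma 1, the launch probability satisfies
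$$p'(0)=\kappa\,\mathbb E_0[\tau S_\tau]\le\frac{v_n}{n}\le\rho^*\sqrt{\frac{B}{2\pi}}.$$
Differentiating the likelihood of all $B$ outcomes twice gives $|p''(\mu)|\le\mathbb E_\mu|(S_B-\mu B)^2-B|\le2B$. Uniformly over aligned gates and strategies, platform value is therefore
$$\frac\varepsilon2\big(p(\varepsilon)-p(-\varepsilon)\big)\le\rho^*\varepsilon^2\sqrt{\frac B{2\pi}}+B\varepsilon^3 .$$
With $B$ units and threshold zero, the planner obtains $\varepsilon\big(\Phi(\varepsilon\sqrt B)-\frac12\big)\sim\varepsilon^2\sqrt{B/(2\pi)}$ as $\varepsilon\to0$. Any sufficiently small $\varepsilon$ gives the required instance.

*Part (c).* Let $a=\sqrt{b/(2e)}$. Stop when $S_t\le-a$, or at $t=b$.

If $\mu>0$, then $e^{-2\mu S_t}$ is a martingale. The walk therefore reaches $-a$ with probability at most $e^{-2a\mu}$. The value is at least
$$\mu-\mu e^{-2a\mu}\ge\mu-\frac1{2ea}=\mu-\frac1{\sqrt{2eb}}.$$

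If $\mu\le0$, Wald's identity shows that the value is $\mu\,\mathbb E_\mu[\tau]/b=\mathbb E_\mu[S_\tau]/b$. Applying (2) to the step that crosses $-a$ gives $\mathbb E_\mu[S_\tau]\ge-(a+|\mu|+1)$. The value is thus at least $-1/\sqrt{2eb}-(1+|\mu|)/b$.

Averaging over the prior and restoring $\sigma_i$ proves (c). ∎

### A.5 Proof of Theorem 5

The laws of the test under different effects are mutually absolutely continuous, so $p>0$ everywhere. Let
$$\Lambda=\exp\{\delta(S_\tau-\mu_0\tau)-\delta^2\tau/2\}$$
be the likelihood ratio of $\mu_1$ to $\mu_0$. Let $\psi(x)=x-1-\log x$, which is convex and nonnegative. Expanding $\psi(\Lambda)$ gives
$$\mathbb E_{\mu_0}\Big[\frac L\tau\psi(\Lambda)\Big]=\mathbb E_{\mu_1}\Big[\frac L\tau\Big]-\mathbb E_{\mu_0}\Big[\frac L\tau\Big]-\delta\,\mathbb E_{\mu_0}[(\hat\mu-\mu_0)L]+\frac{\delta^2}2p(\mu_0).$$
The first two terms cancel by Theorem 1. The third vanishes because the test is curse-free. Writing $\tilde{\mathbb E}$ for $\mathbb E_{\mu_0}[\,\cdot\mid L=1]$, we obtain
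$$\tilde{\mathbb E}\Big[\frac{\psi(\Lambda)}\tau\Big]=\frac{\delta^2}2,\qquad\tilde{\mathbb E}[\Lambda]=r.\tag{4}$$
Since $\tau\le T$, Jensen's inequality gives $\psi(r)\le T\delta^2/2$. This is the first claim.

For the second claim, $\log x\le2(\sqrt x-1)$ implies $\psi(x)\ge(\sqrt x-1)^2$. Hence, for $r\ge1$,
$$\tilde{\mathbb E}\sqrt{\Lambda\psi(\Lambda)}\ \ge\ \tilde{\mathbb E}\big[\Lambda-\sqrt\Lambda\big]\ \ge\ r-\sqrt r\ \ge\ 0.$$
By the Cauchy–Schwarz inequality and (4),
$$(r-\sqrt r)^2\le\tilde{\mathbb E}\Big[\frac{\psi(\Lambda)}\tau\Big]\,\tilde{\mathbb E}[\tau\Lambda]=\frac{\delta^2}2\,r\,\mathbb E_{\mu_1}[\tau\mid L=1].$$
Dividing by $r$ completes the proof. ∎

### A.6 Proof of Theorem 6

*Part (a).* The test is curse-free by Theorem 2.

For $\mu\ge\delta$, the process $e^{-\delta(S_t-t\delta/2)}$ is a nonnegative supermartingale. It reaches $1/\beta$ with probability at most $\beta$. Otherwise the test runs to $T$ and launches, so $p(\mu)\ge1-\beta$.

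For $\mu\le0$, the time needed to reach the boundary is stochastically largest at $\mu=0$. There, Wald's identity and (2) bound its mean by
$$\frac2\delta\Big(\frac{\log(1/\beta)}{\delta}+1+\frac\delta2\Big)=n_0.$$
Hence $p(\mu)=\mathbb E_\mu[\tau]/T\le\alpha$.

*Part (b).* The lower bound follows from Theorem 5 with $\mu_0=0$, $\mu_1=\delta$ and $r\ge(1-\beta)/\alpha$. We prove the upper bound in four steps.

**Step 1: an auxiliary stopping time.** Define
$$\eta=\min\{t\ge1:S_t\le t\delta/2\},\qquad Q=\Pr\nolimits_\delta[\eta=\infty].$$
We have $\Pr_0[\eta>t]\le e^{-t\delta^2/8}$, so $\mathbb E_0[\eta]<\infty$. Let $O=\eta\delta/2-S_\eta\ge0$ be the overshoot. Wald's identity and a change of measure give
$$\mathbb E_0[O]=\frac\delta2\,\mathbb E_0[\eta],\qquad Q=\mathbb E_0[1-e^{-\delta O}].$$
Conditioning on the walk before the crossing step and applying (2) gives
$$\mathbb E_0[(O-x)^+]\le(1+\delta/2)\Pr\nolimits_0[O>x]\quad\text{for }x\ge0.$$
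Therefore
$$\delta\,\mathbb E_0[O]-Q=\delta^2\!\int_0^\infty\! e^{-\delta x}\,\mathbb E_0[(O-x)^+]\,dx\le\delta^2\Big(1+\frac\delta2\Big)\!\int_0^\infty\! e^{-\delta x}\Pr\nolimits_0[O>x]\,dx=\Big(\delta+\frac{\delta^2}2\Big)Q.$$
Since $1+\delta+\delta^2/2\le e^\delta$, it follows that $Q>0$ and
$$\mathbb E_0[\eta]\le\frac{2e^\delta}{\delta^2}\,Q.\tag{5}$$

**Step 2: the test.** Fix $\omega\in(1-\beta,1)$, and put $n=\lceil\sqrt T\rceil$ and $\kappa=\omega/(TQ)$. Take $T$ so large that $\kappa n\le1-\omega$ and $n\le TQ$. Define
$$q(s)=\Pr[\eta>n\mid S_n=s],\qquad f(s)=\omega\min\{q(s)/Q,\,1\}.$$
By the residual decomposition used in Lemma 2, $q$ does not depend on $\mu$ and is nondecreasing. The test has three stages.

1. If $\eta\le n$, then at time $\eta$ stop and launch with probability $\kappa\eta$. In all other cases continue to time $n$. Let $a(s)$ be the probability of no such early launch given $S_n=s$. It does not depend on $\mu$, and $a(s)\ge1-\kappa n\ge\omega$.
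2. If there was no early launch, observe $S_n=s$ and approve the feature with probability $f(s)/a(s)\le1$. If it is not approved, stop without launching.
3. If it is approved, use an independent coin to choose $\tau\in\{n,T\}$ so that $1/\tau$ has conditional mean $T^{-1}\max\{q(s)/Q,\,1\}$. This is possible because that number lies in $[1/T,1/n]$. Sample up to time $\tau$ and launch.

Given $S_n=s$, approval has probability $f(s)$, and $f(s)\,T^{-1}\max\{q(s)/Q,1\}=\kappa q(s)$. Thus
$$\mathbb E_\mu[L/\tau]=\kappa\Pr\nolimits_\mu[\eta\le n]+\kappa\,\mathbb E_\mu[q(S_n)]=\kappa .$$
The test is curse-free by Theorem 1. Its launch probability is
$$p(\mu)=\kappa\,\mathbb E_\mu[\eta\,\mathbf 1\{\eta\le n\}]+\mathbb E_\mu[f(S_n)].$$

**Step 3: false positives.** The time $\eta$ is stochastically increasing in $\mu$, and $f\le q/Q$. For $\mu\le0$, inequality (5) therefore gives
$$p(\mu)\le\kappa\,\mathbb E_0[\eta]+\frac{e^{-n\delta^2/8}}Q\le\frac1T\Big(\frac{2\omega e^\delta}{\delta^2}+o(1)\Big)\qquad\text{as }T\to\infty.$$

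**Step 4: power.** Since $f$ is nondecreasing, $p(\mu)\ge\mathbb E_\delta[f(S_n)]$ for all $\mu\ge\delta$.

For fixed $k\le n$, we have $q(S_n)\le\Pr_\delta[\eta>k\mid S_n]$. The right side equals $\Pr_\delta[\eta>k\mid S_n,S_{n+1},\dots]$, so it is a reverse martingale in $n$. By the Hewitt–Savage law, it converges in $L^1(\Pr_\delta)$ to $\Pr_\delta[\eta>k]$. Letting $k\to\infty$ shows that $\mathbb E_\delta[(q(S_n)-Q)^+]\to0$.

Also $\mathbb E_\delta[q(S_n)]=\Pr_\delta[\eta>n]\ge Q$. Hence $\mathbb E_\delta[(Q-q(S_n))^+]\to0$ as well, and so $\mathbb E_\delta[f(S_n)]\to\omega>1-\beta$.

Steps 3 and 4 show that $\limsup_{\alpha\to0}\alpha T^*(\alpha)\le2\omega e^\delta/\delta^2$. Letting $\omega\downarrow1-\beta$ completes the proof. ∎
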